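# An Averaging Bound That Charges the Logarithm Only to Excess Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the margin bound of Langford, Seeger and Megiddo for averaging classifiers. Their bound multiplies the relative entropy of the posterior by the logarithm of the sample size. We replace this product by an integral of the *excess*, the part of the relative entropy that could be saved by giving up a little margin. The new bound holds for all posteriors and margins at once. It implies the worst-case tight bound of Larsen and Schalburg, and is smaller by a logarithmic factor for averages of nearly maximal entropy. Without margin errors, a matching lower bound shows that the integral has the right order.

## 1. Introduction

Many learning algorithms predict with a weighted vote of simple hypotheses. Schapire, Freund, Bartlett and Lee [15] explained the accuracy of such votes by their margins on the training set. Langford, Seeger and Megiddo [11] showed that it also helps to spread the weight over many hypotheses. With $m$ examples and margin $\theta$, their complexity term is $\theta^{-2}\,\mathrm{KL}(Q\|P)\ln m$, where $Q$ is the weighting and $P$ is a prior.

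Later work sharpened the dependence on the training error and on $m$. For finite hypothesis spaces it ended with the bound of Larsen and Schalburg [12], which matches a lower bound of Grønlund, Kamma and Larsen [5]. A logarithmic factor survives in both.

That lower bound says only that *some* average with large margins predicts badly. It does not say which averages pay the logarithm, or how to recognize them from the sample. We prove a bound that does. The logarithm is a sum over scales, and each scale is charged only for the relative entropy that $Q$ spends unnecessarily at that scale.

The paper has four parts:

1. Definitions and the closest earlier results.
2. The new bound, first in a special case and then in general.
3. Its proof.
4. A matching lower bound, and consequences for learning algorithms.

## 2. The setting and earlier results

### 2.1 The setting

A labeled example is a pair $z=(x,y)\in\mathcal X\times\{-1,1\}$. The sample $S=(z_1,\dots,z_m)$, $m\ge2$, is drawn i.i.d. from an unknown distribution $D$. The hypothesis space $\mathcal H$ is a family of functions $h:\mathcal X\to[-1,1]$, and the prior $P$ on $\mathcal H$ is fixed in advance. A distribution $Q$ on $\mathcal H$, which may depend on $S$, defines the classifier $\operatorname{sign}E_{h\sim Q}[h(x)]$. Its margin and true error are

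$$t_Q(z)=y\,E_{h\sim Q}[h(x)],\qquad e_D(Q)=\Pr_D[t_Q(z)\le0].$$

The letter $C$ and the notation $O(\cdot)$ stand for universal constants, which may change from line to line. As usual, we assume that the events we consider are measurable and that witnesses for them can be chosen measurably. This is automatic for countable $\mathcal X$.

### 2.2 Quantities used in the bound

Write $\mathrm{KL}$ for relative entropy and $H$ for entropy. For a posterior $Q$ and a margin $\theta\in(0,1]$, let

$$k=\#\{i:t_Q(z_i)<\theta\},\qquad d=1+\theta^{-2}\,\mathrm{KL}(Q\|P).$$

A *penalty* is a convex nonincreasing function $\phi:\mathbb R\to(-\infty,\infty]$. For $s\ge0$ put

$$F_s(Q)=\mathrm{KL}(Q\|P)+\sum_{i=1}^m\phi\big(t_Q(z_i)+s\big).$$

Thus $F_0$ is a regularized training objective, and $F_s$ relaxes every margin requirement by $s$. The *excess* of $Q$ is

$$\Delta_Q(s)=F_0(Q)-\inf_{Q'}F_s(Q'),$$

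with $\Delta_Q\equiv\infty$ if $F_0(Q)=\infty$. It is determined by the sample. It is nonnegative and nondecreasing in $s$. It is also concave in $s$, because $F_s(Q')$ is jointly convex in $(s,Q')$.

The basic example is the *hard penalty at $\theta$*, which is $0$ on $[\theta,\infty)$ and $\infty$ elsewhere. Define the convex nondecreasing function

$$K(\gamma)=\inf\{\mathrm{KL}(Q'\|P):\ t_{Q'}(z_i)\ge\gamma\text{ for all }i\}.$$

If $Q$ has margin at least $\theta$ on all of $S$, the hard penalty gives $\Delta_Q(s)=\mathrm{KL}(Q\|P)-K(\theta-s)$.

### 2.3 Earlier results

The theorem we improve is the following.

**Theorem 1 (Averaging bound [11]).** *With probability at least $1-\delta$, for all $Q$ and $\theta>0$,*

$$e_D(Q)\le\Pr_S[t_Q\le\theta]+O\left(\sqrt{\frac{\theta^{-2}\mathrm{KL}(Q\|P)\ln m+\ln m+\ln\delta^{-1}}{m}}\right).$$

Kakade, Sridharan and Tewari [10] removed the factor $\ln m$ from this square root. Their bound does not improve when there are few margin errors. Gao and Zhou [3] gave a bound that does, with $\ln|\mathcal H|\ln m$ as its complexity. The best bound of this kind for finite spaces is the next one.

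**Theorem 2 (Worst-case tight bound [12]).** *Let $\mathcal H$ be a finite set of binary hypotheses and let $m\ge C$. With probability at least $1-\delta$, for all $Q$ and all $\theta\in(\sqrt{e\ln|\mathcal H|/m},1]$, writing $\hat e=\Pr_S[t_Q\le\theta]$ and $\bar d=\theta^{-2}\ln|\mathcal H|$,*

$$e_D(Q)\le\hat e+O\left(\sqrt{\hat e\,\frac{\bar d\ln(e/\hat e)+\ln(e/\delta)}m}+\frac{\bar d\ln(m/\bar d)+\ln(e/\delta)}m\right).$$

Høgsgaard [7] proved the case $\hat e=0$ with the VC dimension in place of $\ln|\mathcal H|$, again with the logarithm.

Rates without the logarithm are known for particular procedures. They include majorities of votes trained on subsamples [13], and the online maximum entropy method analysed by Long and Wu [14]. Zhang [17] studied entropy regularization in the batch setting.

The closest result in method is due to Hanneke and Kontorovich [6], who removed the logarithm for the exact hard-margin support vector machine. They reveal the membership of examples in the training set one at a time, and use optimality to show that some example is informative as long as the solution is uncertain. We borrow this idea. Their argument counts sets of deleted constraints for an exact minimizer in Hilbert space, whereas we must handle arbitrary posteriors and margin errors.

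We also use the sampling of hypotheses from [15, 11], the paired sample of Steinke and Zakynthinou [16], and antithetic multilevel differences as in Giles and Szpruch [4]. Correcting the sampling error instead of discarding it is the key step of [12], where it is done by contraction. None of the theorems above is used in our proof.

## 3. An averaging bound based on the excess

We start with a finite space and no margin errors. Here Theorem 1 multiplies $\ln m$ by $\ln|\mathcal H|-H(Q)$, the entropy that $Q$ lacks compared with the uniform average. The uniform average usually does not fit the data, so this is rarely small. It is enough to compare $Q$ with the most uniform average that does fit.

**Theorem 3 (Special case).** *Let $2\le|\mathcal H|<\infty$ and fix $\theta\in(0,1/2]$. With probability at least $1-\delta$ the following holds. Suppose that some average has margin at least $2\theta$ on all of $S$. Let $H^*$ be the largest entropy of an average with margin at least $\theta$ on all of $S$. Then every $Q$ with margin at least $\theta$ on all of $S$ satisfies*

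$$e_D(Q)=O\left(\frac{\theta^{-2}\big(\ln|\mathcal H|+(H^*-H(Q))\ln m\big)+\ln\delta^{-1}}m\right).$$

For every such $Q$ with entropy within $\ln|\mathcal H|/\ln m$ of $H^*$, the factor $\ln(m/\bar d)$ of Theorem 2 disappears.

The general statement makes no assumption on the sample or the posterior.

**Theorem 4 (Main theorem).** *There is a universal constant $C_0$ with the following property. Fix a prior $P$, a penalty $\phi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $Q$ with $\mathrm{KL}(Q\|P)<\infty$ and all $\theta\in(0,1]$,*

$$e_D(Q)\le\frac km+C_0\,\frac{\sqrt{k\Gamma}+\Gamma}{m},\tag{1}$$

*where $\Gamma=d+\mathcal I+\xi+\ln\delta^{-1}$ and*

$$\mathcal I=\int_{\sqrt{d/(m+d)}}^{\sqrt{d/(k+d)}}\min\left\{d,\ \frac{\Delta_Q(\epsilon\theta)}{\theta^2}\right\}\frac{d\epsilon}{\epsilon},\qquad \xi=\ln\ln\left(\frac e\theta+\min\Big\{k,\frac mk\Big\}\right).$$

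The minimum in $\xi$ is $0$ when $k=0$. This low order term pays for a union bound over $\theta$ and $k$.

**The earlier bounds follow.** Bounding the integrand by $d$ gives, for every penalty,

$$\mathcal I\le\frac d2\ln\frac{m+d}{k+d}\le\frac d2\min\Big\{\ln\frac mk,\ \ln\Big(1+\frac md\Big)\Big\}.\tag{2}$$

This yields Theorem 1 for all $\theta\ge e^{-m}$. For smaller $\theta$ the term $\ln\ln(e/\theta)$ remains. The explicit inequality (23) of [11] has a larger term there, of order $\ln(1/\theta)$.

For the uniform prior with $|\mathcal H|\ge2$ we have $d\le3\bar d$, and the right side of (2) increases with $d$. Under the square root in (1), use the first entry of the minimum and $\xi=O(\bar d+\ln(em/k))$. In the last term, use the second entry and $\xi=O(\bar d+\sqrt k)$. Since $k/m\le\hat e$, this yields Theorem 2.

**The special case follows.** Take the hard penalty at a fixed $\theta$. By convexity, for $\epsilon,\eta\in(0,1]$,

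$$K(\theta)-K(\theta-\epsilon\theta)\le K\big((1+\eta)\theta\big)\min\{1,\epsilon/\eta\}.\tag{3}$$

Integrate (3) against $d\epsilon/\epsilon$. On the event of Theorem 4, every $Q$ with $k=0$ and every $\eta\in(0,1]$ satisfy

$$e_D(Q)\le\frac Cm\left[\frac{1+K((1+\eta)\theta)}{\theta^2}\ln\frac e\eta+\frac{\mathrm{KL}(Q\|P)-K(\theta)}{\theta^2}\ln\Big(e+\frac md\Big)+\ln\frac1\delta\right].\tag{4}$$

Theorem 3 is the case $\eta=1$ with the uniform prior, where $K(2\theta)\le\ln|\mathcal H|$ and $\mathrm{KL}(Q\|P)-K(\theta)=H^*-H(Q)$.

### 3.1 Proof of main theorem

The proof of Theorem 1 draws about $\theta^{-2}\ln m$ hypotheses from $Q$ and pays $\mathrm{KL}(Q\|P)$ for each. We instead divide the examples adaptively into blocks of rapidly growing size, with the most influential examples first. A small block needs few draws. A large block needs many, but by the time we reach it, $Q$ can be predicted up to its excess, so each draw is cheap.

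We first fix all parameters. Let $\theta\in(0,1]$ and $d_0,M\ge1$. Put

$$\rho_j=2^{-2^j},\qquad n_j=M/\rho_j,\qquad\epsilon_j=\sqrt{d_0/n_j},\qquad J=\min\{j\ge0:n_j\ge m\}.$$

**Proposition 5.** *Let $A$ be a set of samples of probability $e^{-\kappa}>0$, and let $\mathbf E$ denote expectation given $S\in A$. To each $S\in A$ assign a posterior $Q$ with $\mathrm{KL}(Q\|P)\le8d_0\theta^2$ and $k\le M$. Define*

$$a_0=8d_0,\qquad a_j=\min\{8d_0,\ \theta^{-2}\,\mathbf E\,\Delta_Q(\epsilon_{j-1}\theta)\}\quad(1\le j\le J),\qquad G=\kappa+\sum_{j=0}^J2^ja_j.$$

*Then $\mathbf E[m\,e_D(Q)-k]\le C\sqrt{G(M+G)}$.*

Steps 1 to 6 prove the proposition, and Step 7 deduces the theorem.

**Step 1: the blocks.** Let $Z=(z_{i,b})_{i\le m,\,b=\pm1}$ consist of $2m$ independent examples, and let $\sigma\in\{-1,1\}^m$ be uniform and independent of $Z$. The training examples are $z_i=z_{i,\sigma_i}$, and the ghost examples are $z_i'=z_{i,-\sigma_i}$.

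From now on, condition on $S\in A$. The ghost examples remain i.i.d. from $D$ and independent of $S$. The conditioned law of $(Z,\sigma)$ has relative entropy $\kappa$ with respect to the original law. By the chain rule,

$$\mathbf E\,\mathrm{KL}\big(\mathrm{law}(\sigma\mid Z)\,\|\,\mathrm{uniform}\big)\le\kappa.\tag{5}$$

Given $(Z,\sigma)$, let $h_1,h_2,\dots$ be i.i.d. from $Q$.

We reveal the signs in an adaptive order $i_1,\dots,i_m$. Let $\mathcal F_r$ be generated by $Z$ and the first $r$ revealed signs, and let $\bar Q_r=\mathbf E[Q\mid\mathcal F_r]$. Given $Z$, this is a finite mixture. Call an index $i$ *$s$-active at time $r$* if, for some value $b$ of $\sigma_i$ with positive probability given $\mathcal F_r$,

$$\mathbf E[t_Q(z_{i,b})\mid\mathcal F_r,\sigma_i=b]>t_{\bar Q_r}(z_{i,b})+s.$$

In words, learning that $z_{i,b}$ is a training example raises its expected margin by more than $s$. A revealed index is never active.

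There are stages $0,\dots,J$. In stage $j<J$, we repeatedly reveal the sign of the smallest $\epsilon_j\theta$-active index, until no such index is left. In stage $J$, we reveal all remaining signs in order.

Let $B_j$ be the set of indices revealed in stage $j$. Let $T_j$ be the stopping time at which the stage ends, with $T_{-1}=0$. Write $\sum^{(j)}$ for a sum over $T_{j-1}<r\le T_j$. Both $i_r$ and the stage containing step $r$ are determined by $\mathcal F_{r-1}$. In particular, the blocks depend only on $(Z,\sigma)$.

**Step 2: the posterior is predictable up to its excess.** We claim that

$$I_j:=\mathbf E\,\mathrm{KL}(Q\|\bar Q_{T_{j-1}})\le\theta^2a_j\qquad(0\le j\le J).\tag{6}$$

Write $\mathcal F=\mathcal F_{T_{j-1}}$ and $\bar Q=\bar Q_{T_{j-1}}$. Since $\bar Q$ is the conditional mean of $Q$,

$$\mathbf E[\mathrm{KL}(Q\|\bar Q)\mid\mathcal F]=\mathbf E[\mathrm{KL}(Q\|P)\mid\mathcal F]-\mathrm{KL}(\bar Q\|P).\tag{7}$$

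Hence $I_j\le8d_0\theta^2$.

Now let $j\ge1$ and $s=\epsilon_{j-1}\theta$. We may assume $\mathbf E\,\Delta_Q(s)<\infty$, so that $F_0(Q)$ is finite almost surely. No index is $s$-active at time $T_{j-1}$. Since $\phi$ is convex and nonincreasing, Jensen's inequality gives, for all $i$ and all possible $b$,

$$\mathbf E[\phi(t_Q(z_{i,b}))\mid\mathcal F,\sigma_i=b]\ \ge\ \phi\big(t_{\bar Q}(z_{i,b})+s\big).$$

Average over $b$ and sum over $i$. In conditional mean, the penalty part of $F_0(Q)$ is then at least that of $F_s(\bar Q)$. So the right side of (7) is at most

$$\mathbf E[F_0(Q)-F_s(\bar Q)\mid\mathcal F]\le\mathbf E[\Delta_Q(s)\mid\mathcal F].$$

This proves (6).

**Step 3: the blocks are small.** Work under the conditional law given $\mathcal F_{r-1}$. Let $\alpha_r$ be the relative entropy of $\sigma_{i_r}$ with respect to a uniform sign. Let $\iota_r^N$ be the mutual information between $\sigma_{i_r}$ and $(h_1,\dots,h_N)$. Put $\kappa_j=\mathbf E\sum^{(j)}\alpha_r$. Then

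$$\sum_j\kappa_j\le\kappa,\qquad\mathbf E\sum\nolimits^{(j)}\iota_r^N\le NI_j.\tag{8}$$

The first inequality is the chain rule applied to (5).

For the second, let $\Psi_r\ge0$ be the mutual information between $\sigma$ and $(h_1,\dots,h_N)$ under the conditional law given $\mathcal F_r$. The chain rule gives $\iota_r^N=\Psi_{r-1}-\mathbf E[\Psi_r\mid\mathcal F_{r-1}]$. The expected sum over stage $j$ therefore telescopes, and is at most $\mathbf E\Psi_{T_{j-1}}$. Mutual information is at most the mean relative entropy to any reference law. With the reference law $\bar Q_r^N$, this gives $\Psi_r\le N\,\mathbf E[\mathrm{KL}(Q\|\bar Q_r)\mid\mathcal F_r]$, and (8) follows.

Suppose that $i_r$ is $s$-active at time $r-1$, through a value $b$ of conditional probability $p$. We apply Pinsker's inequality in two cases.

- If $p<1/4$, then $\alpha_r\ge1/8$.
- If $p\ge1/4$, consider the law of $h_1$ given $\mathcal F_{r-1}$ and $\sigma_{i_r}=b$. Its $L_1$ distance from $\bar Q_{r-1}$ exceeds $s$, so $\iota_r^1\ge ps^2/2\ge s^2/8$.

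In both cases $1\le8s^{-2}\iota_r^1+8\alpha_r$. For $j<J$, sum this over stage $j$ with $s=\epsilon_j\theta$. By (6) and (8),

$$\mathbf E|B_j|\le64n_j+8\kappa_j.$$

This also holds for $j=J$, since $|B_J|\le m\le n_J$. As $\sum_{j\ge0}\rho_j<1$, we obtain

$$R:=\sum_{j=0}^J\rho_j^2\,\mathbf E|B_j|\le64M+2\kappa.\tag{9}$$

**Step 4: comparing the two samples.** Let $N_j=2^j\lceil89\theta^{-2}\rceil\le90\cdot2^j\theta^{-2}$, and let $g_N(z)=\frac1N\sum_{l\le N}yh_l(x)$. By Hoeffding's inequality, given $(Z,\sigma)$ and for $N\ge N_j$,

$$\Pr\big[\pm(g_N(z)-t_Q(z))\ge\theta/4\big]\le e^{-N\theta^2/32}\le\rho_j^4\tag{10}$$

for either choice of sign.

Let $L$ be a positive integer. For each $j$, let $Y^{(j)}(z)$ be a fixed bounded function of $z$ and the first $LN_j$ draws. For $i\in B_j$, write $Y_i=Y^{(j)}(z_i)$ and $Y_i'=Y^{(j)}(z_i')$. We claim that

$$\mathbf E\sum_{i=1}^m(Y_i'-Y_i)\le19\sqrt{LG\ \mathbf E\sum_{i=1}^m(Y_i^2+Y_i'^2)}.\tag{11}$$

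Fix $j$ and put $N=LN_j$. Let $X_i=Y^{(j)}(z_{i,-1})-Y^{(j)}(z_{i,1})$, so that $Y_i'-Y_i=\sigma_iX_i$ for $i\in B_j$. Let

$$\beta_r=\mathbf E[\sigma_{i_r}\mid\mathcal F_{r-1},h_1,\dots,h_N].$$

By Pinsker's inequality, $\beta_r^2/2$ is at most the relative entropy of a sign of mean $\beta_r$ with respect to a uniform sign. Given $\mathcal F_{r-1}$, that relative entropy has mean $\alpha_r+\iota_r^N$.

The variable $X_{i_r}$ and the stage of step $r$ are determined by $\mathcal F_{r-1}$ and the $N$ draws. The Cauchy–Schwarz inequality and (8) therefore give

$$\mathbf E\sum_{i\in B_j}\sigma_iX_i=\mathbf E\sum\nolimits^{(j)}\beta_rX_{i_r}\le\sqrt{2(\kappa_j+LN_jI_j)\ \mathbf E\sum_{i\in B_j}X_i^2}.$$

We have $X_i^2\le2(Y_i^2+Y_i'^2)$. By (6) and (8), we also have $\sum_j(\kappa_j+LN_jI_j)\le90LG$. Summing over $j$ with Cauchy–Schwarz proves (11).

**Step 5: few examples have small margins.** Apply (11) with $L=1$ and $Y^{(j)}(z)=\mathbf 1[g_{N_j}(z)\le3\theta/4]$. Put $U=\mathbf E\sum_iY_i$ and $U'=\mathbf E\sum_iY_i'$. By (10), $U\le M+R$. Indicators equal their squares, so

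$$U'-U\le19\sqrt{G(U+U')}\le\tfrac12(U+U')+181G.$$

Thus $U'\le3U+362G$.

By (10) again, a ghost example of margin below $\theta/2$ has $Y_i'=1$ with probability at least $1/2$. Let $W$ be the expected number of examples, among all $2m$, with margin below $\theta/2$. Using (9),

$$W\le M+2U'\le C(M+G).\tag{12}$$

**Step 6: removing the sampling error.** Fix a twice continuously differentiable $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[\theta/4,\infty)$, and satisfies $|\psi''|\le C\theta^{-2}$.

Define $Y^{(j,0)}=\psi(g_{N_j})$. For $\ell\ge1$, let $n=2^{\ell-1}N_j$. Let $g$ and $\tilde g$ be the averages of $yh_l(x)$ over the first $n$ draws and the next $n$ draws. Define

$$Y^{(j,\ell)}=\psi\Big(\frac{g+\tilde g}2\Big)-\frac{\psi(g)+\psi(\tilde g)}2.$$

Write $E_h$ for expectation over the draws, given $(Z,\sigma)$. Then $E_hY^{(j,\ell)}=E_h\psi(g_{2n})-E_h\psi(g_n)$. By telescoping and the law of large numbers,

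$$\sum_{\ell\ge0}E_hY^{(j,\ell)}(z)=\psi(t_Q(z)),\tag{13}$$

and all partial sums lie in $[0,1]$.

Taylor's theorem gives $|Y^{(j,\ell)}|\le C\theta^{-2}(g-\tilde g)^2$. Hoeffding's inequality gives $E_h(g-\tilde g)^8\le Cn^{-4}$. Since $n\ge2^\ell\theta^{-2}$, it follows that $E_h(Y^{(j,\ell)})^4\le C16^{-\ell}$. This also holds for $\ell=0$.

If $t_Q(z)\ge\theta/2$, then $Y^{(j,\ell)}(z)$ vanishes unless one of the averages falls below $\theta/4$. By (10), this has probability at most $2\rho_j^4$. Hence, by Cauchy–Schwarz, for every $z$,

$$E_h\big(Y^{(j,\ell)}(z)\big)^2\le C4^{-\ell}\big(\mathbf 1[t_Q(z)<\theta/2]+\rho_j^2\big).$$

Apply (11) to level $\ell$, with $L=2^\ell$. Its right side is at most $C2^{-\ell/2}\sqrt{G(W+2R)}$. Sum over $\ell$, using (13) and bounded convergence. With (9) and (12), we get

$$\mathbf E\sum_i\big(\psi(t_Q(z_i'))-\psi(t_Q(z_i))\big)\le C\sqrt{G(M+G)}.$$

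The ghost examples are independent of $Q$, and $\mathbf 1[t\le0]\le\psi(t)\le\mathbf 1[t<\theta]$. So the left side is at least $\mathbf E[m\,e_D(Q)-k]$. This proves Proposition 5.

**Step 7: letting the parameters depend on the sample.** Consider a triple $(S,Q,\theta)$. Let $\theta_0,d_0,k_0,\Gamma_0$ be the largest powers of two not exceeding $\theta,d,k+1,\Gamma$, respectively. Put $M=2d_0+2k_0\ge k+d$. These values determine $n_j$, $\epsilon_j$ and $J$.

Let $\chi(\epsilon)=\min\{d,\theta^{-2}\Delta_Q(\epsilon\theta)\}$. Since $\chi$ is nondecreasing, the indices $j\in\{1,\dots,J\}$ with $\chi(\epsilon_{j-1})=d$ form an initial segment $\{1,\dots,u\}$, with $u\ge0$. Call $(\theta_0,d_0,k_0,\Gamma_0,u)$ the *type* of the triple.

A change of variable gives $\mathcal I=\frac12\int_{k+d}^{m+d}\chi(\sqrt{d/n})\,\frac{dn}n$. Set $n_{-1}=\sqrt2M$. For $1\le j\le J$, the interval $[n_{j-2},n_{j-1}]$ lies in $[k+d,m]$ and has logarithmic length $2^{j-2}\ln2$. On this interval, $\sqrt{d/n}\ge\epsilon_{j-1}$. Therefore

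$$d+\sum_{j=1}^J2^j\chi(\epsilon_{j-1})\le d+12\,\mathcal I\le12\Gamma.\tag{14}$$

In particular, $2^u\le12\Gamma$.

Let $p=\log_2(1/\theta_0)$ and $q=\min\{\log_2k_0,\ \lfloor\log_2(m+1)\rfloor-\log_2k_0\}$. Give the type the failure probability

$$\delta'=\frac{\delta}{16\,d_0\,\Gamma_0\,2^u\,(p+1)(p+2)(q+1)(q+2)}.$$

Each $q$ comes from at most two values of $k_0$, so these numbers sum to at most $\delta$. We have $q=0$ if $k=0$, and $2^q\le2\min\{k,m/k\}$ otherwise. The definition of $\xi$ then gives $\ln(1/\delta')\le C\Gamma_0$ for every type that occurs.

Fix a type. Let $A$ be the set of samples for which some $(Q,\theta)$ of this type violates (1), and choose such a pair for each $S\in A$. Suppose that $\Pr[A]>\delta'$, so that $\kappa\le C\Gamma_0$.

Proposition 5 applies with margin $\theta_0$. Indeed, $\mathrm{KL}(Q\|P)\le\theta^2d\le8d_0\theta_0^2$, and at most $k\le M$ training margins lie below $\theta_0$. The coefficients satisfy:

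- $a_0\le8\,\mathbf Ed$.
- For $1\le j\le u$, $a_j\le8d_0\le8\,\mathbf E\chi(\epsilon_{j-1})$.
- For $j>u$, $a_j\le4\,\mathbf E[\theta^{-2}\Delta_Q(\epsilon_{j-1}\theta)]=4\,\mathbf E\chi(\epsilon_{j-1})$.

By (14), $G\le C\Gamma_0$. Since $d_0\le\Gamma_0$, the proposition gives

$$\mathbf E[m\,e_D(Q)-k]\le C_1\big(\sqrt{k_0\Gamma_0}+\Gamma_0\big),$$

where $C_1$ is universal and does not depend on $C_0$. On the other hand, everywhere on $A$,

$$m\,e_D(Q)-k>C_0\big(\sqrt{k\Gamma}+\Gamma\big)\ge\tfrac12C_0\big(\sqrt{k_0\Gamma_0}+\Gamma_0\big).$$

With $C_0=2C_1$ this is a contradiction. So $\Pr[A]\le\delta'$, and a union bound over the types proves Theorem 4. ∎

## 4. Implications

We first show by example that the integral is the right quantity. We then evaluate it for two families of learning methods.

### 4.1 Example

The excess is always concave and nondecreasing. The next theorem takes any such shape, bounded below by one after scaling, and produces a problem whose error is as large as the integral allows.

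**Theorem 6 (Lower bound).** *Let $\theta\in(0,1/24]$, and use the hard penalty at $\theta$. Let $w:[0,1]\to[1,\infty)$ be continuous, concave and nondecreasing. Let $m\ge Cw(1)$ and $\tau=\sqrt{w(1)/m}$. There are a finite $\mathcal H$ with uniform prior and a distribution $D$ such that, with probability at least $1/2$, some $Q$ satisfies*

$$k=0,\qquad\mathrm{KL}(Q\|P)\le C\theta^2w(1),\qquad\Delta_Q(\epsilon\theta)\le C\theta^2w(\epsilon)\quad(0\le\epsilon\le1),$$

*and*

$$e_D(Q)\ge\frac1{2m}\int_\tau^1w(\epsilon)\frac{d\epsilon}\epsilon.$$

For this $Q$, Theorem 4 gives an upper bound of the same order, apart from $(\xi+\ln\delta^{-1})/m$. Indeed, $d$ and the part of $\mathcal I$ below $\tau$ are both $O(w(1))$. By concavity, $w(1)$ is at most twice the displayed integral.

*Proof.* **Choosing scales.** By concavity, there is a measure $\nu$ on $[0,1]$, of total mass $w(1)$, with

$$w(\epsilon)=\int\min\{1,\epsilon/\eta\}\,\nu(d\eta).$$

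It has an atom of mass $w(0)$ at $\eta=0$, where the integrand is read as $1$.

Keep $\rho_j=2^{-2^j}$, and now let $J\ge1$ be the largest index with $\rho_J\ge\tau$. Round each $\eta\le1/4$ up to the nearest of $\rho_1,\dots,\rho_J$, and send each $\eta>1/4$ to $\rho_1=1/4$. Let $\nu_j$ be the mass arriving at $\rho_j$. Then $\nu_J\ge1$, and

$$\sum_j\nu_j\min\{1,\epsilon/\rho_j\}\le4w(\epsilon),\qquad\int_\tau^1w(\epsilon)\frac{d\epsilon}\epsilon\le2\sum_j2^j\nu_j.\tag{15}$$

The second inequality uses $\int_\tau^1\min\{1,\epsilon/\eta\}\frac{d\epsilon}\epsilon\le1+\ln(1/\max\{\eta,\tau\})$.

Keep only the indices with $\nu_j\ge(3/2)^{J-j}$. They include $J$. The other indices contribute at most $3\cdot2^J$ to $\sum_j2^j\nu_j$, so the kept ones carry at least a quarter of this sum. For each kept $j$, let $r_j=24\lceil\nu_j\rceil\le48\nu_j$.

**The problem.** All labels are $+1$. For each kept $j$, take a group of $r_j/\rho_j$ points, each of probability $p_j=1-\rho_j^{1/m}$. Then

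$$\frac{2^j\ln2}{2m}\le p_j\le\frac{2^j\ln2}m.$$

The groups have total probability at most $48\tau\ln(1/\tau)\le1$. The remaining probability goes to one extra point, on which every hypothesis equals $1$.

Hypotheses are indexed by sign vectors $v$, with one sign for each point of each group. For $x$ in group $j$, let

$$h_v(x)=\theta(1-2\rho_j)+\tfrac14(v_x-\bar v_j),$$

where $\bar v_j$ is the mean of $v$ over the group. For every posterior, the margins in group $j$ sum to $\theta(r_j/\rho_j-2r_j)$.

Let $U_j$ be the set of points of group $j$ that are missing from $S$. Its size has mean $r_j$. Its variance is at most $r_j$, because the events of being missing are negatively correlated. By Chebyshev's inequality, $r_j/2\le|U_j|\le3r_j/2$ for all kept $j$, except with probability $\sum_j4/r_j\le1/2$. Assume from now on that these bounds hold.

**The excess.** The prior is a product over the groups, and each constraint involves only one group. Hence $K=\sum_jK_j$, where $K_j$ is the corresponding function for group $j$.

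Take independent signs, with mean $-24\theta$ on $U_j$ and mean $0$ on the rest of the group. This costs relative entropy at most $(24\theta)^2|U_j|\le864r_j\theta^2$. It gives each observed point of the group a margin of at least $\theta(1-2\rho_j)+3\theta\rho_j$. Therefore

$$K_j\big((1+\rho_j)\theta\big)\le864r_j\theta^2.$$

Let $Q$ attain $K(\theta)$. Then $k=0$ and $\mathrm{KL}(Q\|P)\le C\theta^2w(1)$. Apply (3) to each $K_j$, with $\eta=\rho_j$, and use (15). This gives $\Delta_Q(\epsilon\theta)\le C\theta^2w(\epsilon)$.

**The error.** The observed points have margin at least $\theta$. So the margins on $U_j$ sum to at most $\theta(|U_j|-2r_j)<0$. By strict convexity $Q$ is unique, and hence invariant under permutations of $U_j$. Every point of $U_j$ is therefore misclassified, and

$$e_D(Q)\ge\sum_{j\text{ kept}}\frac{r_jp_j}2\ge\frac4m\sum_{j\text{ kept}}2^j\nu_j\ge\frac1m\sum_j2^j\nu_j.$$

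The second inequality of (15) completes the proof. ∎

### 4.2 Maximum Entropy Discrimination

Maximum Entropy discrimination [9] minimizes relative entropy under hard or soft margin constraints. For bounded discriminants, this means minimizing $F_0$. Langford, Seeger and Megiddo suggested the hard version, over binary hypotheses, as the algorithm motivated by their bound.

**Hard margins.** By (4), the minimizer at margin $\theta$ has error

$$O\left(\frac{\theta^{-2}(1+K(2\theta))+\ln\delta^{-1}}m\right).\tag{16}$$

So does every feasible $Q$ whose objective is within $(1+K(2\theta))/\ln m$ of the minimum. A union bound allows $\theta$ to be chosen from the data among the powers of two, at no cost in order.

No learning algorithm improves on (16) in general. Take $r\ge\theta^{-2}$ points, with $\theta\le1/2$, and the uniform prior on all $2^r$ labelings. Every labeling is realized with margin $2\theta$ by a product distribution of relative entropy at most $4r\theta^2$. Then (16) is $O((r+\ln\delta^{-1})/m)$. This matches the classical worst-case lower bound $\Omega((r+\ln\delta^{-1})/m)$ for VC dimension $r$, valid for small $\delta$ and large $m$ [1, 2]. By contrast, AdaBoost can pay the logarithm [8].

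**Soft margins.** The excess can be bounded without solving any optimization problem. For arbitrary $\lambda_1,\dots,\lambda_m\ge0$, put $\Lambda=\sum_i\lambda_i$ and

$$\mathrm{gap}=F_0(Q)+\ln E_{h\sim P}\,e^{\sum_i\lambda_iy_ih(x_i)}-\sum_i\inf_t\big(\phi(t)+\lambda_it\big).$$

This is the duality gap of the pair $(Q,\lambda)$. For any $Q'$ with training margins $t_i$,

$$F_s(Q')=\Big[\mathrm{KL}(Q'\|P)-\sum_i\lambda_it_i\Big]+\sum_i\big[\phi(t_i+s)+\lambda_i(t_i+s)\big]-\Lambda s.$$

Apply the Gibbs variational inequality to the first bracket. This gives $\Delta_Q(s)\le\mathrm{gap}+\Lambda s$. Integrating,

$$\mathcal I\le\frac{\mathrm{gap}}{2\theta^2}\ln\frac{m+d}{k+d}+d+d\,\ln\max\left\{1,\frac{\Lambda}{\theta\sqrt{d(k+d)}}\right\}.\tag{17}$$

The logarithm in (2) now multiplies only the duality gap. Suppose that $\mathrm{gap}=O(\theta^2d/\ln m)$ and $\Lambda=O(\theta\sqrt{d(k+d)})$. Then $\Gamma=O(d+\xi+\ln\delta^{-1})$, and both logarithmic factors of Theorem 2 disappear.

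### 4.3 Bayes Classifiers

For binary hypotheses under independent label noise, the Bayes posterior and its tempered versions have the form $dQ_\beta\propto e^{\beta\sum_iy_ih(x_i)}dP$, with $\beta>0$. The linear penalty $\phi(t)=-\beta t$ gives exactly

$$\Delta_Q(s)=\mathrm{KL}(Q\|Q_\beta)+\beta ms.$$

So (17) applies to any approximation $Q$ of the posterior, with $\mathrm{gap}=\mathrm{KL}(Q\|Q_\beta)$ and $\Lambda=\beta m$. This gap is the quantity that variational inference minimizes. The improvement over (2) requires tempering, since for a fixed $\beta$ the last term of (17) still grows with $m$.

## 5. Conclusion and Future Work

The logarithm in the averaging bound needs to be paid only on excess relative entropy. The resulting bound covers every average and contains the worst-case tight bound for finite spaces. It also sharpens the advice of [11]: give up a constant fraction of the attainable margin, and then maximize entropy approximately. Three questions remain.

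1. Theorem 6 treats $k=0$. Is the integral also optimal, for every shape of the excess, when there are many margin errors?
2. Our constants are large, and the term $\xi$ may be unnecessary. Can the argument be made numerically competitive?
3. The proof needs bounded hypotheses. Does it extend to the unbounded discriminants of [9], as asked in [11]?
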